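# Iterative Relaxation in Almost-Linear Time: Bounded Degree Spanning Trees to within One at Almost Every Vertex

Claude

*Autonomous unpublished manuscript*

We consider the *Minimum Bounded Degree Spanning Tree* problem on a graph with $n$ vertices, $m$ edges, integer costs of absolute value at most $C$, and integer degree bounds $B_v$. For any feasible instance and any $\varepsilon\in(0,1]$, we give a randomized algorithm that runs in expected time $m^{1+o(1)}(\log C/\varepsilon)^{O(1)}$ and returns a spanning tree $T$ of cost at most OPT. The tree has $d_T(v)\le B_v+1$ at all but $\varepsilon n$ vertices, and $d_T(v)\le B_v+2$ at every vertex. This attains the guarantee of Goemans [2006] everywhere, and that of Singh and Lau [2015] almost everywhere, in almost-linear time. We do not obtain $B_v+1$ at every vertex within this time. The proof shows that the spanning tree polytope, seen from any tree, is a product of simplices up to a factor $O(\log^2 n)$, and that iterative relaxation can be driven by approximate solutions instead of extreme points.

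Additional Key Words and Phrases: Approximation algorithms, spanning trees, bounded degree, iterative rounding, minimum cost flow.

## 1. INTRODUCTION

An instance of the *Minimum Bounded Degree Spanning Tree* (MBDST) problem is a simple connected graph $G=(V,E)$ with integer costs $|c_e|\le C$, where $C\ge2$, and an integer bound $B_v$ at each vertex. We seek a cheapest spanning tree that respects the bounds, and write OPT for its cost. Goemans [2006] found a tree of cost at most OPT that exceeds each bound by at most two. Singh and Lau [2015] reduced the excess to one, which is optimal unless P = NP.

Both algorithms need exact extreme points of a linear program with exponentially many constraints, and their running times are large polynomials. Chekuri et al. [2021] gave a nearly linear time algorithm for nonnegative costs, with cost $(1+\varepsilon)\mathrm{OPT}$ and degrees $(1+\varepsilon)B_v+O(\log n/\varepsilon^2)$. They left the following question open.

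**QUESTION 1.1.** *Can a fast algorithm achieve guarantees comparable to those of iterative rounding?*

We give a positive answer. Let LP denote the optimal value of the relaxation in Section 1.1.

**THEOREM 1.2.** *Let $\varepsilon\in(0,1]$, and suppose that the relaxation is feasible. In expected time $m^{1+o(1)}(\log C/\varepsilon)^{O(1)}$ one can find a spanning tree $T$ such that*

1. *$c(T)<\mathrm{LP}+1$, and hence $c(T)\le\mathrm{OPT}$;*
2. *$d_T(v)\le B_v+2$ for every vertex $v$;*
3. *$d_T(v)\le B_v+1$ for all but at most $\varepsilon n$ vertices.*

Only the running time is random. It is $m^{1+o(1)}$ whenever $\log C$ and $1/\varepsilon$ are $n^{o(1)}$, however large the degree bounds are. Costs may be negative.

For fractional bounds that are separated from the integers, there are no exceptional vertices.

**THEOREM 1.3.** *Let $1/\varepsilon$ be a positive integer, and let the degree bounds $b_v$ be integer multiples of $\varepsilon$. If the relaxation with these bounds is feasible, then in the same expected time one can find a spanning tree with $c(T)<\mathrm{LP}+1$ and $d_T(v)\le\lfloor b_v\rfloor+2$ for all $v$.*

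When $b_v$ is not an integer, this is the bound $\lceil b_v\rceil+1$ of Singh and Lau. In particular, we get degree at most $B_v+1$ everywhere if the relaxation with bounds $B_v-\varepsilon$ is feasible and cost is measured against that relaxation.

### 1.1. Techniques

We identify a tree with its characteristic vector, let $P$ be the convex hull of the spanning trees, and write $d_x(v)=x(\delta(v))$. The relaxation is

$$\text{minimize } c\cdot x\quad\text{subject to}\quad x\in P,\qquad d_x(v)\le B_v\quad\forall v\in V.$$

The first difficulty is to solve it with small *additive* error. We split a tree into dyadic subpaths and allow one exchange on each. Every other tree can be reached in this way, and any such set of exchanges splits into $O(\log^2n)$ valid groups. An exchange changes four degrees, and two of these changes total only $O(\log^2 n)$ at any vertex. We linearize those two. The other two define a flow, so the best step is a minimum cost circulation.

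Each step multiplies the number of trees representing the current solution. We control this number with a merging procedure that nearly preserves all degrees.

The second difficulty is that an approximate solution need not be near an extreme point. We therefore apply the counting argument of iterative relaxation to every face: a face either has large dimension or has many zero coordinates. This implies that the feasible region is wide in a random direction. A few random steps make many coordinates small, and merging then removes them.

Finally, a triangle attached to each vertex turns integer bounds into fractional ones. This gives Theorem 1.2.

### 1.2. Related Work

For unweighted graphs, Fürer and Raghavachari [1994] achieve excess one in $\tilde O(mn)$ time. Bhattacharya et al. [2026a; 2026b] improved the time to $\tilde O(mn^{3/4})$ and then, using maximum flows, to $mn^{1/2+o(1)}$. The second paper also obtains maximum degree $\lceil(1+\varepsilon)\Delta^*\rceil+1$ in nearly linear time, where $\Delta^*$ is the optimal maximum degree. These algorithms do not handle costs. Chekuri et al. [2021] solve the weighted relaxation with multiplicative error $1+\varepsilon$ in $\tilde O(m/\varepsilon^2)$ time.

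Our count is the token argument of Bansal et al. [2008], as presented by Singh and Lau. Bansal [2019] used extra slack to keep a constant fraction of the dimensions free. The random objective and the Gaussian projection come from the discrepancy algorithms of Eldan and Singh [2018] and Rothvoss [2017]. Jain et al. [2023] used approximate optimization to make partial coloring fast. Merging trees by exchanges is the basis of swap rounding [Chekuri et al. 2010]; we coordinate the exchanges to obtain additive error.

We use the following result as a black box.

**THEOREM 1.4** ([Chen et al. 2022; van den Brand et al. 2023]). *In a network with $m'$ arcs, integer capacities at most $U$ and integer costs of absolute value at most $C'$, an integral minimum cost circulation can be found deterministically in time $m'^{1+o(1)}\log U\log C'$.*

### 1.3. Organization

Section 2 describes the polytope near a tree, and Section 3 gives the merging procedure. Section 4 solves the relaxation. Section 5 rounds it and proves Theorem 1.3. Section 6 proves Theorem 1.2.

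## 2. SPANNING TREE POLYHEDRON

Throughout, $\ell=\lfloor\log_2n\rfloor+1$ and $\gamma=4\ell^2$. A *row* is a vector $r\in\mathbb Q^E$ with $\|r\|_1\le1$. Parallel edges are allowed in this section.

### 2.1. Segments and Swaps

Fix a rooted spanning tree $T$ and a preorder of its vertices. Following Sleator and Tarjan [1983], each non-leaf vertex designates a child with a largest subtree as *heavy*.

Let $v_1$ be a child of the root or a child that is not heavy. It defines a *branch* $H=v_0v_1\cdots v_k$, which starts at the parent $v_0$ of $v_1$ and, after $v_1$, follows heavy children to a leaf. The branches partition the edges of $T$.

Let $V_H$ be the vertex set of the subtree rooted at $v_1$. These sets form a laminar family, and $V_H\subsetneq V_{H'}$ implies $|V_H|\le|V_{H'}|/2$. The *depth* of $H$ is the number of such $H'$, and is less than $\ell$. Branches of equal depth have disjoint sets $V_H$.

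The *position* of a vertex $u$ on $H$ is the index of the vertex $v_i$ nearest to $u$ in $T$. It is zero exactly when $u\notin V_H$.

A *segment* is the part of a branch between positions $j2^h$ and $(j+1)2^h\le k$, for integers $j,h\ge0$. The segments form a laminar family of edge sets, and each edge lies in at most $\ell$ of them. A segment is *maximal for* $e$ if it lies on the path in $T$ between the ends of $e$, and no segment properly containing it does. That path meets at most $2\ell$ branches, each in at most $2\ell$ maximal segments. So $e$ has at most $\gamma$ maximal segments.

A *swap* is a triple $(e,J,f)$ in which $e\notin T$, the segment $J$ is maximal for $e$, and $f\in J$. Its *vector* is $\chi_e-\chi_f$. A *swap system* is a set of swaps with distinct segments, and its vector is the sum of their vectors.

Consider a swap whose segment has parameters $H,h,j$, and let $a<a'$ be the positions on $H$ of the ends of $e$. Maximality gives

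$$(j+1)2^h\le a'<(j+2)2^h\ \text{ if $j$ is even},\qquad (j-1)2^h<a\le j2^h\ \text{ if $j$ is odd}.\tag{1}$$

The *anchor* of the swap is the end of $e$ at position $a'$ if $j$ is even, and at position $a$ if $j$ is odd. It lies in $V_H$. The other end of $e$ is the *owner*.

The *class* of the swap records four things: the depth of $H$, the value of $h$, the parity of $j$, and whether the owner comes after all of $V_H$ in preorder. There are at most $\gamma$ classes.

### 2.2. Characterization of the Polytope near a Tree

**THEOREM 2.1.**

(a) *For every spanning tree $T'$, some swap system has vector $T'-T$ and removes only edges of $T\setminus T'$.*

(b) *If all swaps of a system have the same class, then their anchors are distinct, and adding the vector of the system to $T$ gives a spanning tree.*

Thus the convex hull $Z_T$ of the vectors of swap systems satisfies $P-T\subseteq Z_T\subseteq\gamma(P-T)$. The set $Z_T$ is a linear image of a product of simplices, one for each segment.

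PROOF. (a) Regard the edges of $T'$ as parallel copies, disjoint from $T$. Say that $Y\subseteq T'$ *replaces* $X\subseteq T$ if $(T\setminus X)\cup Y$ is a spanning tree.

The exchange theorem of Greene [1973] states that for bases $X,Y$ of a matroid and a partition $X=X_1\cup X_2$, there is a partition $Y=Y_1\cup Y_2$ such that $Y_1\cup X_2$ and $X_1\cup Y_2$ are bases. Apply it after contracting $T\setminus X$. It shows that if $Y$ replaces $X$, then $Y$ splits into sets replacing $X_1$ and $X_2$.

Start from $X=T$ and $Y=T'$, and split along a binary hierarchy that contains all the segments. This gives nested sets $Y_J$ replacing the segments $J$. At the bottom it gives a bijection $f\mapsto e_f$ in which $f$ lies on the tree path of $e_f$. A common edge of $T$ and $T'$ is necessarily matched with its own copy.

For $f\in T\setminus T'$, take the swap $(e_f,J_f,f)$, where $J_f$ is the maximal segment for $e_f$ containing $f$. Suppose that $J_f=J_{f'}=J$ with $f\ne f'$. Then $e_f$ and $e_{f'}$ both lie in $Y_J$, and they are parallel after $T\setminus J$ is contracted. This contradicts the fact that $Y_J$ replaces $J$.

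(b) The anchor and the depth determine $H$. By (1), the position of the anchor then determines $j$. So the anchors are distinct.

The segments are disjoint, so the result has $n-1$ edges, counted with multiplicity. It suffices to show that it is connected. Consider a branch $H$ of the given depth. The removed edges cut its positions into intervals, which we call pieces.

- If $j$ is even, then by (1) the piece just below $f$ contains position $a'$, and $e$ joins it to an earlier piece.
- If $j$ is odd, then the piece just above $f$ contains position $a\ge1$, and $e$ joins it to a later piece.

In both cases, every vertex of $V_H$ is connected either to $v_0$ or to the owner, outside $V_H$, of a swap on $H$.

Let $O$ be the set of vertices outside all the sets $V_H$ of this depth. It induces an untouched subtree containing each $v_0$. An owner outside $V_H$ lies in $O$ or in another set $V_{H'}$ of the same depth. Within a class, $V_{H'}$ is always earlier than $V_H$ in preorder, or always later. Induction along this order connects every vertex to $O$. □

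We divide the change in degrees caused by a swap into two parts. The *main part* is $+1$ at the owner and $-1$ at the upper end of $f$. The *minor part* is $+1$ at the anchor and $-1$ at the lower end of $f$.

**COROLLARY 2.2.** *In a swap system, the minor parts sum to at most $\gamma$ in absolute value at each vertex. The vector $s$ of the system satisfies $|r\cdot s|\le\gamma$ for every row $r$.*

PROOF. A vertex is an anchor at most once in each class, and a lower end at most $\ell$ times. The vector of each class has entries in $\{-1,0,1\}$. □

## 3. MERGING SPANNING TREES

### 3.1. Two Trees

**LEMMA 3.1.** *There is an integer $\Lambda=O(\ell^3)$ with the following property. Given spanning trees $T_1,T_2$ with midpoint $x$, an objective $g\in\mathbb Q^E$ and a set $A\subseteq E$, one can find in $n\ell^{O(1)}$ arithmetic operations a spanning tree $T$ such that $T_1\cap T_2\subseteq T\subseteq T_1\cup T_2$ and*

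$$g\cdot T\le g\cdot x,\qquad \big||T\cap A|-x(A)\big|\le\Lambda,\qquad |d_T(v)-d_x(v)|\le\Lambda\quad\forall v.$$

PROOF. We move the two trees towards each other in rounds. Call a vertex *large* if it meets at least 16 edges of $T_1\triangle T_2$. Let $\Phi$ be the number of edges of $T_1\triangle T_2$ with a large end. In each round we contract $T_1\cap T_2$ and call the resulting vertices *nodes*.

**CLAIM 3.2.** *If $\Phi>0$, then, possibly after interchanging the trees, there are at least $\Phi/(24\gamma)$ disjoint pairs $(e,f_e)$ with $e\in T_1\setminus T_2$ and $f_e\in T_2\setminus T_1$, where each $e$ has a large end. Exchanging any subset of the pairs, in either tree, gives a spanning tree.*

PROOF. We may assume that $T_1$ contains at least $\Phi/2$ of the counted edges. At most $\Phi/8$ nodes contain a large vertex. Let $S$ be the minimal subtree of $T_1$ containing these nodes. They include all the leaves of $S$, so their degrees in $S$ sum to at most $\Phi/4$. Hence at least $\Phi/4$ counted edges $e$ join a node $w\in S$ to a node $u$ in a component $U_e$ of $T_1-V(S)$. These components are distinct.

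Let $f_e$ be the first edge leaving $U_e$ on the path in $T_2$ from $u$ to $w$. Draw an arc from $e$ to $e'$ if $f_e$ leads into $U_{e'}$. Out-degrees are at most one, so this graph is 3-colorable. Keep a largest color class. Any subset of the remaining pairs can be exchanged in $T_1$, since each affected component is reattached to the untouched part.

Let $J_e$ be the segment of $T_2$ that is maximal for $e$ and contains $f_e$. The path from $u$ enters $J_e$ at one of its two ends, and this end lies in $U_e$. So each segment occurs at most twice. Keep one pair for each segment, and then keep a largest class. Theorem 2.1(b) shows that any subset can now be exchanged in $T_2$. □

For each pair choose a sign $\sigma_e$. If it is $+1$, replace $f_e$ by $e$ in $T_2$. Otherwise replace $e$ by $f_e$ in $T_1$. Both edges leave the symmetric difference, and the midpoint moves by $\frac12\sum_e\sigma_e(\chi_e-\chi_{f_e})$. The signs are chosen in three steps.

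First root the two contracted trees, so that each edge has an upper and a lower end in $V$. A vertex is the lower end of at most two edges. Form a multigraph on $V$ with an edge joining the upper ends of $e$ and $f_e$ for each pair. Decompose it into trails so that each vertex ends at most one open trail. Traverse the trails one after another, and put $\sigma_e=+1$ exactly when the edge is traversed towards the upper end of $e$.

Second, negate a prefix of this sequence of signs. As the prefix grows, the sum $\sum_e\sigma_e(\chi_A(e)-\chi_A(f_e))$ moves from its initial value to its negative, in steps of at most two. Choose a prefix for which its absolute value is at most one.

Third, negate all the signs if this is needed to keep $g$ from increasing at the midpoint.

Only one trail has been cut. So the signed contribution at a vertex is at most five from upper ends and at most two from lower ends. The round therefore changes each degree of the midpoint, and its weight on $A$, by at most four.

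After $O(\gamma\ell)$ rounds we have $\Phi=0$. Let $x'$ be the midpoint at that time. Among the trees lying between $T_1\cap T_2$ and $T_1\cup T_2$ that have $\lfloor x'(A)\rfloor$ or $\lceil x'(A)\rceil$ edges in $A$, choose $T$ to minimize $g$. The matroid intersection polytope is integral, so $g\cdot T\le g\cdot x'$. No vertex is large, so the degrees change by at most eight.

A cheapest tree with a prescribed number of edges in $A$ can be found in nearly linear time [Gabow and Tarjan 1984]. Each round also takes nearly linear time, since the walks that find the edges $f_e$ stay in the disjoint sets $U_e$. □

### 3.2. Many Trees

An *$N$-average* is a list of $N$ spanning trees, identified with their mean.

**LEMMA 3.3.** *Let $N\le N'$ be powers of two. Given an $N'$-average $x$, at most two rows, a set $A\subseteq E$ and $\zeta\in(0,1)$, one can find an $N$-average $x'$ such that*

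1. *$x'_e=x_e$ whenever $x_e\in\{0,1\}$;*
2. *$c\cdot x'\le c\cdot x+\zeta$;*
3. *each degree and each row value changes by at most $\Gamma/\sqrt N$, where $\Gamma=O(\Lambda\log(nCN'/\zeta))$;*
4. *$x'(A)\le x(A)+\Lambda\log_2N'$.*

*The time is $n$ times a polynomial in $N'$, $\log(nC/\zeta)$ and the bit length of a common denominator of the rows.*

PROOF. We describe how to pass from $2k$ trees to $k$. A *test* is a degree functional or a given row, taken with either sign. Give the tests equal positive weights $q_t$ of total $\zeta/N'$, and let $\beta=1/(2\Lambda\lceil\sqrt k\rceil)$.

Merge the $k$ pairs one at a time by Lemma 3.1, using the current objective $g=c+\beta\sum_tq_t\,t$. Let $\Delta_i$ be the $i$th output minus the midpoint of its pair. After the $i$th merge, multiply each $q_t$ by $1+\beta\,t\cdot\Delta_i$. Since $|\beta\,t\cdot\Delta_i|\le1/2$, the weights stay positive.

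The quantity $c\cdot\sum_i\Delta_i+\sum_tq_t$ changes by $g\cdot\Delta_i\le0$ at each merge. So the cost of the mean rises by at most $\zeta/N'$, and every final weight is at most $1+2knC$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain

$$\beta\,t\cdot\sum_i\Delta_i\le O(\log(nCN'/\zeta))+k\beta^2\Lambda^2 .$$

Each test of the mean therefore rises by $O(\Lambda\log(nCN'/\zeta)/\sqrt k)$. The weight on $A$ rises by at most $\Lambda$. Summing over $k=N'/2,N'/4,\dots,N$ proves the lemma. □

## 4. SOLVING THE LINEAR PROGRAM

### 4.1. Linear Program

Given a forest $I$, a set $W\subseteq V$ and at most two rows $r_i$, consider

$$\text{minimize } c\cdot y\quad\text{subject to}\quad y\in P,\quad y_e=1\ (e\in I),\quad d_y(v)\le b_v\ (v\in W),\quad r_i\cdot y\le b_i.\tag{2}$$

Let $\theta$ and $\zeta$ be reciprocals of integers greater than one. We assume that the bounds have absolute value at most $n$, and that all data have a common denominator with $O(\log(nC/\theta\zeta))$ bits.

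**THEOREM 4.1.** *There is a deterministic algorithm, running in time $m^{1+o(1)}(\log(C/\zeta)/\theta)^{O(1)}$, that returns an $N$-average $x$ of trees containing $I$. Here $N=(\log(nC/\zeta)/\theta)^{O(1)}$ is a power of two. If (2) is feasible, then $c\cdot x$ exceeds its optimum by at most $\zeta$, and $x$ violates each degree and row constraint by at most $\theta$.*

### 4.2. Iterative Algorithm

Index the degree and row constraints by $i$. Let $z_i$ be the left side of constraint $i$ at the current point $x$, minus $b_i$. We use the penalty $\varphi(z)=(2\max(z,0)/\theta)^p$.

Choose an integer $p\ge3$ with $p=O(\log(nC/\theta\zeta))$ and a power of two $K=O((p\gamma/\theta)^2)$ such that

$$K\ge2500(p\gamma/\theta)^2,\qquad 2^p>\max\{2K(n+3)/\zeta,\ 2nC+1\}.$$

Choose $N$ so that Lemma 3.3, applied with $N'=KN$ and tolerance $2^{-p}$, has error $\xi:=\Gamma/\sqrt N\le\theta/(8pK)$.

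Call constraint $i$ *hot* if $z_i>\theta/8$, and *cold* otherwise. Let $\pi_i=\varphi'(z_i)$ for hot constraints. All other prices are zero, including those of vertices outside $W$. Put $U_i=\lceil|z_i|\rceil+\gamma$.

Suppose that we choose a swap system for each of the $N$ current trees, removing no edge of $I$. Let $s$ be the mean of their vectors. Adding $s$ changes $z_i$ by $o_i+a_i$, defined as follows. For a vertex, $o_i$ and $a_i$ are the mean main and minor parts. For a row, $o_i=0$ and $a_i=r_i\cdot s$. By Corollary 2.2, $|a_i|\le\gamma$. The *step problem* is to choose the systems so as to

$$\text{minimize }\ c\cdot s+\sum_{i\text{ hot}}\pi_i\big(\max(o_i,-U_i)+a_i\big)\quad\text{subject to}\quad o_i\le\gamma\ (i\text{ hot}),\quad o_i\le U_i\ (i\text{ cold}).\tag{3}$$

```
LP Algorithm
(1) Let x consist of N copies of a spanning tree containing I.
(2) Repeat Θ(K p log(nC/θζ)) times:
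    (a) Solve the step problem (3).
    (b) Replace each tree by K trees: one for each class, obtained by
        applying its swaps of that class, and the rest unchanged.
    (c) Reduce the KN trees to N by Lemma 3.3, with tolerance 2^(-p).
(3) Return x.
```

Fig. 1. LP Algorithm

By Theorem 2.1(b), Step (2b) produces spanning trees whose mean is $x+s/K$. Fix an optimal solution $y$ of (2).

**LEMMA 4.2.** *The step problem is a minimum cost circulation problem with $O(Nm\gamma)$ arcs. Its value is at most $c\cdot(y-x)-p\sum_{i\text{ hot}}\varphi(z_i)$.*

PROOF. Let $\hat c=c+\sum_{\text{rows}}\pi_ir_i$. The network has a node for each vertex and one extra node $\omega$. For each segment $J$ of each current tree, it has the following arcs of unit capacity:

- an arc $J^-\to J^+$ of cost zero;
- for each non-tree edge $e$ for which $J$ is maximal, an arc from the owner to $J^-$, of cost $\hat c_e$ plus the price of the anchor;
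- for each $f\in J\setminus I$, an arc from $J^+$ to the upper end of $f$, of cost $-\hat c_f$ minus the price of its lower end.

Integral flows on these arcs correspond to swap systems, and the net flow out of $v$ is $No_v$. It is balanced by arcs to and from $\omega$:

- Each vertex has a free uncapacitated arc to $\omega$.
- A vertex outside $W$ has a free uncapacitated arc from $\omega$.
- A cold vertex has a free arc from $\omega$ of capacity $NU_v$.
- A hot vertex has an arc from $\omega$ of capacity $N\gamma$ and cost $\pi_v$, and an arc to $\omega$ of capacity $NU_v$ and cost $-\pi_v$.

This network represents $N$ times the objective of (3).

Now write $y$ as a convex combination of trees, all of which contain $I$. Average the systems given by Theorem 2.1(a). The result is a fractional flow with $s=y-x$, and so $o_i+a_i\le-z_i$ for every $i$. Since $|a_i|\le\gamma$, it satisfies the constraints of (3), and $\max(o_i,-U_i)+a_i\le-z_i$ for hot $i$. The claim follows from $\pi_iz_i=p\varphi(z_i)$ and the integrality of circulations. □

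**LEMMA 4.3.** *Let $\Psi=c\cdot(x-y)+\sum_i\varphi(z_i)$. After one iteration, its value is at most $(1-1/K)\Psi+(n+3)2^{-p}$.*

PROOF. Let $z_i'$ be the new violation. For a cold constraint,

$$z_i'\le z_i+(U_i+\gamma)/K+\xi\le\theta/8+3\gamma/K+\xi\le\theta/4,$$

so $\varphi(z'_i)\le2^{-p}$.

For a hot constraint, let $t_i=(\max(o_i,-U_i)+a_i)/K$ and $w=(t_i+\xi)/z_i$. Then $z_i'\le z_i(1+w)$. Since $z_i>\theta/8$, we have

$$\frac{|t_i|}{z_i}\le\frac{25\gamma}{\theta K},\qquad \frac{\xi}{z_i}\le\frac1{pK}.$$

Hence $p^2w^2\le(50p\gamma/\theta K)^2\le1/K$. It follows that

$$\varphi(z_i')\le\varphi(z_i)(1+pw+p^2w^2)\le\varphi(z_i)+\pi_it_i+\frac2K\varphi(z_i).$$

The cost rises by at most $c\cdot s/K+2^{-p}$. Summing these bounds and applying Lemma 4.2, the new value of $\Psi$ is at most

$$\Big(1-\frac1K\Big)c\cdot(x-y)+\Big(1-\frac{p-2}K\Big)\sum_{i\text{ hot}}\varphi(z_i)+(n+3)2^{-p}.$$

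The lemma follows because $p\ge3$. □

**Proof of Theorem 4.1:** Initially $\Psi\le2nC+(n+2)(4n/\theta)^p$. By Lemma 4.3 and the choice of $p$, we have $\Psi\le\zeta$ at the end. So $c\cdot x\le c\cdot y+\zeta$. Also $\varphi(z_i)\le2nC+1<2^p$, which gives $z_i<\theta$.

The number of iterations and all bit lengths are polynomial in $\log(nC/\zeta)/\theta$. The running time follows from Theorem 1.4 and Lemma 3.3. It holds even when (2) is infeasible, because the zero circulation is always feasible. □

## 5. A +2 APPROXIMATION ALGORITHM

### 5.1. Linear Programming Relaxation

We prove Theorem 1.3 with forced edges and one extra constraint, both of which are needed in Section 6. Let $1/\varepsilon$ be a positive integer and $L=\log(nC/\varepsilon)$. Let $I_0$ be a forest, $W_0\subseteq V$ and $R\subseteq E$. Consider

$$\text{minimize } c\cdot y\quad\text{subject to}\quad y\in P,\quad y_e=1\ (e\in I_0),\quad d_y(v)\le b_v\ (v\in W_0),\quad y(R)\le u,\tag{4}$$

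where $u$ and the $b_v$ are integer multiples of $\varepsilon$. We may assume $b_v\le n$ and $u\le|R|$. The last constraint is represented by the row $\chi_R/|R|$, and is omitted if $R$ is empty.

**THEOREM 5.1.** *If (4) is feasible with value $\mathrm{LP}$, then in expected time $m^{1+o(1)}(L/\varepsilon)^{O(1)}$ one can find a spanning tree $T\supseteq I_0$ with*

$$c(T)<\mathrm{LP}+1,\qquad d_T(v)\le\lfloor b_v\rfloor+2\quad(v\in W_0),\qquad |T\cap R|\le u+\tfrac\varepsilon2|R|+(L/\varepsilon)^{O(1)}.$$

The algorithm works in phases. At the start of a phase, the current point $x$ determines

$$I=\{e:x_e=1\},\qquad F=\{e:0<x_e<1\},\qquad D=|I|+|F|-(n-1)=\sum_{e\in F}(1-x_e),$$

$$W=\{v\in W_0:d_{I\cup F}(v)\ge b_v+2+\varepsilon\}.$$

These stay fixed during the phase. The support only shrinks from phase to phase, so a vertex that leaves $W$ never returns, and its constraint can be dropped. We will maintain the invariant

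$$d_x(v)\le b_v+\varepsilon/2\qquad\forall v\in W.\tag{5}$$

### 5.2. Characterization of the Faces

Let $P'$ be the face of $P$ on which $y_e=1$ for $e\in I$ and $y_e=0$ for $e\notin I\cup F$. We view it in $\mathbb R^F$. For $y\in P'$, let $Z(y)=\{e\in F:y_e=0\}$.

**LEMMA 5.2.** *Assume (5). Then $D-|W|\ge\varepsilon D/5$. Moreover, let $Q$ be obtained from $P'$ by adding $|W|+k$ linear inequalities. For $y\in Q$, let $\dim(y)$ be the dimension of the minimal face of $Q$ containing $y$. Then*

$$\dim(y)+|Z(y)|\ge\varepsilon D/5-k.$$

PROOF. Each $v\in W$ satisfies $\sum_{e\in\delta(v)\cap F}(1-x_e)=d_{I\cup F}(v)-d_x(v)\ge2+\varepsilon/2$. Summing gives $(2+\varepsilon/2)|W|\le2D$, and the first claim follows.

The tight set constraints of $P$ at $y$, restricted to the support of $y$, have rank at most $n-1$. This is the usual uncrossing argument [Singh and Lau 2015, Section 2.2], which does not require $y$ to be extreme. So the minimal face of $P$ containing $y$ has dimension at least $D-|Z(y)|$. This face lies in $P'$, and each added inequality lowers the dimension by at most one. □

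We apply the lemma to

$$Q=\{y\in P':\ d_y(v)\le d_x(v)\ (v\in W),\ \ y(R)\le x(R),\ \ c\cdot y\le c\cdot x,\ \ x\cdot(y-x)\ge0\},$$

which contains $x$.

**LEMMA 5.3.** *Assume (5). Let $\eta>0$ and $A=\{e\in F:x_e\le\eta\}$. Suppose that $|A|<\varepsilon D/20$ and $D\ge60/\varepsilon$. If $g$ is uniform on $\{-1,1\}^F$, then*

$$\mathbb E\max_{y\in Q}g\cdot(y-x)\ge\frac{\eta\varepsilon D}{40\ell}.$$

PROOF. Let $\psi$ be a standard Gaussian vector in $\mathbb R^F$, and let $y$ be the point of $Q$ nearest to $x+\eta\psi$. Since $x\in Q$, we have $\eta\,\psi\cdot(y-x)\ge\|y-x\|^2$. Therefore

$$\psi\cdot(y-x)\ge\eta\,|Z(y)\setminus A|.$$

Projection onto a polytope is Lipschitz and piecewise affine. Almost everywhere, its derivative is the orthogonal projector onto the direction space of the minimal face containing the image. Gaussian integration by parts, as in Meyer and Woodroofe [2000], gives

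$$\mathbb E\,\psi\cdot(y-x)=\eta\,\mathbb E\dim(y).$$

Average these two relations and apply Lemma 5.2 with $k=3$:

$$\mathbb E\,\psi\cdot(y-x)\ge\frac\eta2\Big(\frac{\varepsilon D}5-3-|A|\Big)\ge\frac{\eta\varepsilon D}{20}.$$

To pass to signs, write $\psi_e=g_e|\psi_e|$. The function $w\mapsto\mathbb E_g\max_{y\in Q}\sum_eg_ew_e(y_e-x_e)$ is convex and even in each coordinate. So it is at most $\|w\|_\infty$ times its value at the all-ones vector. Finally, $\mathbb E\|\psi\|_\infty\le\sqrt{2\ln(2|F|)}\le2\ell$. □

### 5.3. Iterative Algorithm

For a power of two $N_1$, define

$$\kappa=\Big\lceil\frac{80\ln n}\varepsilon\Big\rceil,\quad \eta=\frac1{4N_1},\quad \alpha=\frac{\eta\varepsilon}{80\ell N_1},\quad S=\frac{2\kappa}{\alpha^2}+1,\quad \theta=\frac\varepsilon{4S},\quad \zeta=\frac1{4S}.$$

Every call to Theorem 4.1 uses these values of $\theta$ and $\zeta$. By repeating trees, we may assume that it returns $N_2\ge2N_1$ trees. To *coarsen* is to reduce these to $N_1$ trees by Lemma 3.3, with tolerance $\zeta$ and the row for $R$.

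Choose $N_1$ so that $(\kappa+1)\Gamma/\sqrt{N_1}\le\varepsilon/4$. Since $\Gamma$ depends only logarithmically on the parameters, this is possible with all parameters and their reciprocals bounded by $(L/\varepsilon)^{O(1)}$. Put $D_0=80N_1\Lambda(\log_2N_2)/\varepsilon$.

```
MBDST Algorithm
(1) Solve (4) by Theorem 4.1, and coarsen to obtain x.
(2) While D ≥ D0, perform a phase:
    (a) While A = {e in F : x_e ≤ η} has fewer than εD/20 edges:
        Draw g uniformly from {-1,1}^F. Let h = x + αg on F, 0 elsewhere.
        Apply Theorem 4.1 to (V, I ∪ F), with forced edges I and constraints
            d_y(v) ≤ d_x(v) for v in W,   y(R) ≤ x(R),   h·(y-x) ≥ α²|F|.
        If the output x' meets them within θ and c·x' ≤ c·x + ζ, set x ← x'.
    (b) Coarsen x using the set A. Update I, F, D and W.
(3) While F is not empty:
    Replace x by an optimal extreme point of P' with the constraints
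    d_y(v) ≤ b_v + ε/2 for v in W. Update I, F, D and W.
(4) Return I.
```

Fig. 2. MBDST Algorithm

In Step (2a), the constraint on $h$ is represented by the row $-h/(2|F|)$. Errors in both row constraints are measured after normalization.

**LEMMA 5.4.** *A phase accepts at most $2/\alpha^2$ steps. If (5) holds, each trial is accepted with probability at least $\alpha$.*

PROOF. Let $\Delta=x'-x$ be an accepted step. It is supported on $F$ and satisfies $h\cdot\Delta\ge(\alpha^2-2\theta)|F|$. From $\|\Delta-\alpha g\|^2\ge0$ and $\theta\le\alpha^2/8$, we get

$$\|x'\|^2-\|x\|^2=2x\cdot\Delta+\|\Delta\|^2\ge2h\cdot\Delta-\alpha^2|F|\ge\alpha^2|F|/2.$$

The first claim follows because $\sum_{e\in F}x_e^2$ stays between $0$ and $|F|$.

The phase starts at an $N_1$-average, so $|F|\le N_1D$. By Lemma 5.3, the random variable $X=\max_{y\in Q}g\cdot(y-x)$ has mean at least $2\alpha|F|$. Since $0\le X\le|F|$, we have $X\ge\alpha|F|$ with probability at least $\alpha$. In that event a maximizer $y$ satisfies $h\cdot(y-x)\ge\alpha^2|F|$ and $c\cdot y\le c\cdot x$. Theorem 4.1 then guarantees acceptance. □

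**LEMMA 5.5.** *Each phase decreases $D$ by at least $\varepsilon D/40$.*

PROOF. When Step (2b) begins, $|A|\ge\varepsilon D/20\ge4N_1\Lambda\log_2N_2$. After coarsening, every positive coordinate is at least $1/N_1$. So the number of edges of $A$ left in the support is at most

$$N_1\big(\eta|A|+\Lambda\log_2N_2\big)\le|A|/2.$$

No edge enters the support, and the claim follows. □

**Proof of Theorem 5.1:** Initially $D<n^2$, so Lemma 5.5 allows at most $\kappa$ phases. Counting Step (1), there are at most $S$ accepted solutions and $\kappa+1$ coarsenings.

Before Step (3), the accumulated error in each remaining degree constraint, and in the row for $R$, is at most

$$S\theta+(\kappa+1)\Gamma/\sqrt{N_1}\le\varepsilon/2.$$

This proves (5). The cost is at most $\mathrm{LP}+(S+\kappa+1)\zeta\le\mathrm{LP}+1/2$.

Step (3) preserves (5) and does not increase the cost. By Lemma 5.2 with $k=0$ and $\dim(y)=0$, each of its iterations removes an edge from the support. It starts with $|F|\le N_1D_0$, so it changes $x(R)$ by at most $N_1D_0$.

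At the end $D=0$. So $I$ is a spanning tree, and $W$ is empty by Lemma 5.2. Thus $d_I(v)<b_v+2+\varepsilon$ for all $v\in W_0$. As $b_v$ is a multiple of $\varepsilon$, this means $d_I(v)\le\lfloor b_v\rfloor+2$.

By Lemma 5.4, the expected number of calls to Theorem 4.1 is at most $S/\alpha$. After $I$ is contracted, the exact linear programs in Step (3) have only $(L/\varepsilon)^{O(1)}$ variables, and the ellipsoid method solves them in time $(L/\varepsilon)^{O(1)}$. This gives the running time. □

Theorem 1.3 is the case $I_0=R=\emptyset$ and $W_0=V$.

## 6. WITHIN ONE AT ALMOST EVERY VERTEX

Theorem 5.1 loses the second unit only when a bound is an integer. We make every bound slightly fractional by letting each vertex shed an auxiliary edge with small probability.

**Proof of Theorem 1.2:** Let $\varepsilon'=1/\lceil3/\varepsilon\rceil$. For each $v\in V$, add two vertices $v',v''$ and a triangle of zero cost on $v,v',v''$. Put

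$$I_0=\{vv':v\in V\},\quad R=\{v'v'':v\in V\},\quad W_0=V,\quad b_v=B_v+2-\varepsilon',\quad u=\varepsilon'n.$$

A spanning tree $T^+\supseteq I_0$ of the new graph consists of a spanning tree $T$ of $G$, the edges of $I_0$, and exactly one of $vv''$ and $v'v''$ for each $v$.

Extend an optimal solution of the original relaxation by the values $1$, $1-\varepsilon'$ and $\varepsilon'$ on $vv'$, $vv''$ and $v'v''$ respectively. The extension is feasible for (4) and has the same cost.

Theorem 5.1, with parameter $\varepsilon'$, returns a tree $T^+$ of cost less than $\mathrm{LP}+1$ with $d_{T^+}(v)\le B_v+3$. Costs are integers, so $c(T)\le\mathrm{OPT}$. After the auxiliary edges are removed,

$$d_T(v)\le\begin{cases}B_v+1&\text{if }v'v''\notin T^+,\\ B_v+2&\text{if }v'v''\in T^+.\end{cases}$$

The second case occurs at no more than $\varepsilon n/2+(L/\varepsilon)^{O(1)}$ vertices. If the last term is at most $\varepsilon n/2$, we are done. Otherwise $n\le(L/\varepsilon)^{O(1)}$, and we run the polynomial time algorithm of Singh and Lau instead. It returns a tree of cost at most LP with all degrees at most $B_v+1$, within the stated time. □

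## 7. CONCLUDING REMARKS AND OPEN QUESTIONS

We have implemented iterative relaxation for the MBDST problem with $(\log(nC)/\varepsilon)^{O(1)}$ minimum cost flow computations in expectation. The exponent is large, and we have not tried to reduce it.

The main open question is whether the $\varepsilon n$ exceptional vertices can be removed in almost-linear time. At excess one, the count in Lemma 5.2 has no surplus with which to absorb errors in the degrees, so a further idea is needed. We also have not treated degree lower bounds.
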